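\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Free energy determines the cost of globally fitting rate coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of error function evaluations needed for the global fit of $d$ rate parameters is determined for detailed balanced first-order kinetics. This class includes the master equations of closed detailed balanced mass-action networks of any order. The number of species, the stiffness and the amount of data are unrestricted. The cost is governed by the free energy $F$ available in one experiment, in units of $k_BT$. For accuracy $\eps$ and $r=F+\ln(1/\eps)$, it is $\binom{d+r}{d}^{\Theta(1)}$, hence polynomial in $d$. One deterministic batch attains this bound, and every adaptive stochastic method needs it. For fixed $d$, the largest possible number of local minima of depth $\eps$ has order $(r\ln(1/\eps))^{d/2}$. The upper bounds follow from a thermodynamic inequality for sensitivities of all orders. For deterministic bimolecular kinetics no finite bound of this kind exists.
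\end{abstract}

\section{Introduction}\label{sec:intro}

The price of a global minimum depends on what is known about the objective function. Polynomially many function values suffice for convex functions (see \citealp{kerger} for the present state of that question). Exponentially many are needed for Lipschitz functions, whether the method is deterministic or stochastic \citep{novak}. Continuity alone gives no finite bound.

Least-squares estimation of rate parameters has had no known place on this scale. Its error function is not convex, and each evaluation requires the solution of large, stiff differential equations \citep{goitom}. This problem led \citet{nagy} to propose the stochastic method MAC. They singled out two quantities:
\begin{itemize}
\item[(i)] the number of error function evaluations needed to approach the global minimum, and
\item[(ii)] the number of iterations needed to do so.
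\end{itemize}
Their convergence theorem is a limit statement about continuous objectives and bounds neither quantity. A bound has to use the kinetic origin of the objective.

Practice suggests that this origin matters. Solution mapping \citep{frenklach} and high-dimensional model representations \citep{rabitz} rest on the observation that kinetic responses depend on few parameters, through interactions of low order. Thermodynamic consistency is also imposed in parameter estimation (e.g.\ \citealp{milinanni}). In stochastic thermodynamics, \citet{owen} and \citet{ptaszynski} bounded first-order steady-state sensitivities by driving forces and by dissipation. In numerical analysis, the holomorphic dependence of coercive problems on their coefficients is a standard source of polynomial approximations \citep{cohen}. Taylor methods are known to be tractable on some classes of very smooth functions \citep{vybiral}, and polynomial approximants have been used to locate local minima \citep{safey}. We know of no earlier matching bounds on (i), (ii) or the number of deep local minima for kinetic models of arbitrary size.

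Here these quantities are determined for first-order kinetics with detailed balance. The decisive parameter is the free energy $F$ of an experiment. With $\ell=\ln(1/\eps)$ and $r=F+\ell$, the answer to (i) is $\binom{d+r}{d}^{\Theta(1)}$. The answer to (ii) is that one iteration suffices for this bound (Theorem~\ref{thm:main}). For fixed $d$, the error function has at most of order $(\ell r)^{d/2}$ local minima of depth $\eps$, and this order is attained (Theorem~\ref{thm:fixed}). Thus the number of deep minima per parameter grows like the square root of the free energy.

Section~\ref{subsec:algo} defines the model and the method. Section~\ref{subsec:results} states the theorems and proves the upper bounds. Section~\ref{sec:benchmark} constructs test problems that are hard for every method. Limitations and open questions are collected in Section~\ref{sec:summary}.

\section{Main concepts}\label{sec:main}

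We first specify the error functions and the way their evaluations are counted. The algorithm and its analysis follow.

\subsection{The model and the algorithm}\label{subsec:algo}

The parameter vector $p$ ranges over the \emph{uncertainty domain} $\Dc=[-f,f]^d$, where $f>0$ is fixed. The letters $c,C$ denote positive constants that depend only on $f$, unless stated otherwise.

An \emph{experiment} involves a finite set of species. Its initial composition $c(0)$ is a probability vector, and it runs through finitely many \emph{stages} of arbitrary durations. A stage has a positive probability vector $c^*$, its \emph{equilibrium}, and finitely many first-order steps $A\rightleftharpoons B$. The forward and reverse rate coefficients of a step are
\begin{equation}\label{eq:db}
k^{+}e^{\ip{b}{p}}\quad\text{and}\quad k^{-}e^{\ip{b}{p}},
\qquad\text{where}\quad c^*_Ak^+=c^*_Bk^->0,\quad \|b\|_1\le1 .
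\end{equation}
Here $k^\pm$ and $b\in\R^d$ belong to the step. Usually $b$ is zero or a coordinate vector. Other choices cover Arrhenius parameters shared between temperatures. One parameter may control many steps.

The \emph{response} of the experiment is $Y(p)=\sum_Ah_Ac_A(T)$, where $T$ is the final time and $|h_A|\le1$. If the successive equilibria are $c^{*1},c^{*2},\dots$, the \emph{free energy} of the experiment is
\begin{equation}\label{eq:free}
\ln\sum_A\frac{c_A(0)^2}{c^{*1}_A}+\sum_s\max_A\ln\frac{c^{*s}_A}{c^{*(s+1)}_A}.
\end{equation}
The first term is the R\'enyi divergence of order two. For a pure initial species $A$ it equals $-\ln c_A^{*1}$, the excess free energy of one molecule in units of $k_BT$. The second term bounds the work dissipated when the conditions are switched. It vanishes if the equilibrium never changes.

\begin{remark}
The master equation of a closed, detailed balanced stochastic mass-action network of any order has the form \eqref{eq:db}; see \citet{whittle}. The ``species'' are then the vectors of molecule numbers, and \eqref{eq:free} refers to the whole reactor.
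\end{remark}

For $F\ge1$, let $\Qc(d,F)$ be the set of all \emph{error functions}
\[
Q(p)=\sum_i\omega_i\bigl(Y_i(p)-y_i\bigr)^2,\qquad \omega_i\ge0,\quad\sum_i\omega_i=1,\quad |y_i|\le1,
\]
built from finitely many experiments of free energy at most $F$.

A \emph{method} knows $d,f,F$ and $\eps$. It first chooses a tolerance $\delta>0$, which may be arbitrarily small. It then asks for values, at points of $\Dc$, of a function $\tilde Q$ with $|\tilde Q-Q|\le\delta$. Finally it returns $\hat p\in\Dc$. Its choices may be random and may depend measurably on all earlier answers. Let $N^*(d,F,\eps)$ be the least number of evaluations with which some method guarantees
\[
\Pb\Bigl(Q(\hat p)\le\min_\Dc Q+\eps\Bigr)\ge\tfrac23
\]
for all $Q\in\Qc(d,F)$ and all admissible $\tilde Q$.

To count local minima, call a non-empty, relatively open set $V\subset\Dc$ an \emph{$\eps$-well} if $Q\ge\inf_VQ+\eps$ on its relative boundary. Let $W^*(d,F,\eps)$ be the supremum, over $Q\in\Qc(d,F)$, of the number of pairwise disjoint $\eps$-wells. Throughout, $0<\eps\le1/e$ and
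\[
\ell=\ln(1/\eps),\qquad r=F+\ell,\qquad R=\sqrt{\ell r},\qquad \binom{d+r}{d}=\prod_{i=1}^d\Bigl(1+\frac ri\Bigr).
\]

The algorithm builds a response surface from a single batch.
\begin{enumerate}
\item[] \emph{BEGIN}
\item Let $w=\tanh(f/2)$. Let $m$ be the least positive integer with $4e^Fw^{m+1}/(1-w)\le\eps/4$, and put $N=\binom{d+m}{d}$.
\item Let $\eta$ be the largest number with $m\eta\le\min(f,\frac12)$ and $8e^FN(2fm)^m\,m\eta\le\eps/8$. Put $\delta=\frac{\eps}{8N}(\frac{\eta}{2f})^m$.
\item Evaluate $Q$ with tolerance $\delta$ at the $N$ points $\eta\nu$, where $\nu\in\mathbb Z_{\ge0}^d$ and $\|\nu\|_1\le m$.
\item Interpolate the values by a polynomial of total degree at most $m$. Denote its homogeneous parts by $I_0,\dots,I_m$.
\item Let $\varphi(\zeta)=\frac2f\operatorname{artanh}\zeta$. Let $\gamma_i$ be the value at $w$ of the Taylor polynomial of degree $m$ of the power $\varphi^i$ about $0$.
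\item Return a minimizer of $\sum_{i=0}^m\gamma_iI_i$ over $\Dc$.
\item[] \emph{END}
\end{enumerate}

\subsection{Results}\label{subsec:results}

Every response is an entire function of $p$. The first theorem bounds it in terms of the free energy alone.

\begin{thm}\label{thm:response}
Let $Y$ be the response of an experiment of free energy at most $F$. If $p\in\mathbb C^d$ and $\|\operatorname{Im}p\|_\infty\le\theta\le\pi/2$, then
\begin{equation}\label{eq:response}
|Y(p)|\le\exp\bigl(F\sin^2(\theta/2)\bigr).
\end{equation}
Consequently, for $p,v\in\R^d$ with $\|v\|_\infty\le1$ and every $k\ge1$,
\begin{equation}\label{eq:deriv}
|\partial_v^kY(p)|\le\bigl(2k(F+k)\bigr)^{k/2}.
\end{equation}
\end{thm}

For $k=1$ this reads $\sum_j|\partial Y/\partial p_j|\le\sqrt{2(F+1)}$, a transient analogue of the bound of \citet{ptaszynski}. The proof uses the sector estimate of \citet{liskevich}, applied to each step with its own complex phase, as in the theory of $p$-ellipticity \citep{carbonaro}.

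\begin{proof}[Proof (Theorem~\ref{thm:response})]
The case $\theta=0$ is clear. Otherwise define $q\in(1,2]$ by $2/q-1=\cos\theta$, so that $1-1/q=\sin^2(\theta/2)$. Put $J(u)=|u|^{q-2}u$ on $\mathbb C$, with $J(0)=0$. For $u\ne0$, the real derivative of $J$ in the direction $g\in\mathbb C$ satisfies
\[
g\,\overline{DJ(u)g}=|u|^{q-2}|g|^2\Bigl(\frac q2+\Bigl(\frac q2-1\Bigr)\zeta\Bigr)\quad\text{for some }|\zeta|=1 .
\]
This number lies in the convex sector $|\arg|\le\arcsin(2/q-1)=\pi/2-\theta$. The singularity of $|u|^{q-2}$ is integrable along segments. Integration therefore shows that $(u-u')\overline{(J(u)-J(u'))}$ lies in the same sector for all $u,u'$.

Solve the kinetic equations with complex $p$, and put $u_A=c_A/c_A^*$. By \eqref{eq:db}, the net rate of a step is $a(u_A-u_B)$, where $a=c_A^*k^+e^{\ip bp}$ has $|\arg a|\le\theta$. Within a stage, the function $\Phi=\sum_Ac_A^*|u_A|^q$ thus satisfies
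\[
\dot\Phi=-q\sum_{\text{steps}}\operatorname{Re}\Bigl[a\,(u_A-u_B)\overline{(J(u_A)-J(u_B))}\Bigr]\le0 .
\]
At time zero, Jensen's inequality gives
\[
\Phi=\sum_Ac_Au_A^{q-1}\le\Bigl(\sum_Ac_A^2/c^*_A\Bigr)^{q-1}.
\]
Since $\Phi=\sum_A|c_A|^q(c_A^*)^{1-q}$, a change of stage multiplies $\Phi$ by at most $\max_A(c_A^{*s}/c_A^{*(s+1)})^{q-1}$. Hence $\Phi\le e^{(q-1)F}$ at the final time. H\"older's inequality gives $|Y|\le\sum_Ac_A^*|u_A|\le\Phi^{1/q}$, which proves \eqref{eq:response}.

Cauchy's estimate now yields $|\partial_v^kY|\le k!\,\theta^{-k}e^{F\theta^2/4}$. The choice $\theta^2=k/(F+k)$ gives \eqref{eq:deriv}.
\end{proof}

For $Q\in\Qc(d,F)$, inequality \eqref{eq:response} and the same Cauchy estimate give
\begin{equation}\label{eq:Q}
|Q(p)|\le4e^{F(1-\cos\theta)}\le4e^F,\qquad |\partial_v^kQ|\le4\bigl(3k(F+k)\bigr)^{k/2}\ \text{ on }\R^d .
\end{equation}

\begin{thm}\label{thm:main}
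There are $c,C,\eps_0>0$, depending only on $f$, such that for all $d\ge1$, $F\ge1$ and $\eps\le\eps_0$,
\[
\binom{d+r}{d}^{c}\le N^*(d,F,\eps)\le\binom{d+r}{d}^{C}.
\]
The algorithm above attains the upper bound, with $\ln(1/\delta)\le Cr^2\ln(d+r)$. The lower bound holds already for a single measurement that the model can fit exactly.
\end{thm}

\begin{proof}[Proof (Theorem~\ref{thm:main}, upper bound)]
Let $Q_i$ be the homogeneous Taylor terms of $Q$ at $0$. The function $\varphi$ maps the unit disc into the strip $|\operatorname{Im}z|<\pi/(2f)$. Its Taylor coefficients are non-negative, $\varphi(0)=0$ and $\varphi(w)=1$. In particular $0\le\gamma_i\le1$. For $p\in\Dc$, the function $Q(\varphi(\zeta)p)$ is bounded by $4e^F$ in the disc. Truncating its series at degree $m$ and setting $\zeta=w$, we obtain
\begin{equation}\label{eq:approx}
\Bigl|Q(p)-\sum_{i=0}^m\gamma_iQ_i(p)\Bigr|\le\frac{4e^Fw^{m+1}}{1-w}\le\frac\eps4 .
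\end{equation}

Cauchy's estimate gives $|Q_i(p)|\le4e^F\|p\|_\infty^i$. On the grid, the difference $g$ between the observed values and $\sum_{i\le m}Q_i$ therefore satisfies $|g|\le\delta+8e^F(m\eta)^{m+1}$. Newton's formula, with forward differences of step $\eta$, reads
\[
\sum_{i\le m}(I_i-Q_i)(p)=\sum_{\|\nu\|_1\le m}(\Delta^\nu g)(0)\prod_j\binom{p_j/\eta}{\nu_j}.
\]
Here $|\Delta^\nu g(0)|\le2^m\max|g|$. On $\Dc$, the absolute values of the monomials of $\binom{p_j/\eta}{\nu_j}$ sum to at most $(f/\eta)^{\nu_j}$. Hence
\[
\sum_{i\le m}|I_i-Q_i|\le N(2f/\eta)^m\max|g|\le\eps/4 .
\]
The response surface is thus within $\eps/2$ of $Q$ on $\Dc$, and its minimizer is $\eps$-optimal.

Finally, $m\le Cr$, and $1+Cr/i\le(1+r/i)^C$ for $C\ge1$. This bounds $N$. The bound on $\delta$ follows from $\ln(1/\eta)\le Cr\ln(d+r)$.
\end{proof}

For a fixed number of parameters the exponents can be identified.

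\begin{thm}\label{thm:fixed}
There are $c,C,\eps_0>0$, depending only on $d$ and $f$, such that for all $F\ge1$ and $\eps\le\eps_0$,
\[
cR^d\le W^*(d,F,\eps)\le CR^d,\qquad \frac{cR^d}{\ln R}\le N^*(d,F,\eps)\le CR^d .
\]
One deterministic batch attains the upper bound on $N^*$.
\end{thm}

\begin{proof}[Proof (Theorem~\ref{thm:fixed}, upper bounds)]
We use three classical facts about uniform approximation on $[-f,f]$ \citep{cheney,devore,ehlich}.
\begin{itemize}
\item Jackson's theorem: for $n\ge2k$, a function $g\in C^k$ is within $(\pi f/n)^k\|g^{(k)}\|_\infty$ of a polynomial of degree at most $n$.
\item The de la Vall\'ee Poussin operator has norm at most $3$, reproduces degree $n$, and has values of degree below $2n$.
\item A polynomial of degree below $2n$ is bounded by $\sqrt2$ times its largest absolute value at the $4n$ Chebyshev nodes.
\end{itemize}
Take $k=\lceil\ell\rceil$ and $n=\lceil C'R\rceil$, and note that $k(F+k)\le4R^2$. Apply the de la Vall\'ee Poussin operator to $Q$ in each variable. By \eqref{eq:Q} and telescoping, the resulting polynomial $P$ satisfies
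\[
\|Q-P\|_\infty\le16\cdot3^d(11f/C')^k\le\eps':=2^{-d-4}\eps
\]
if $C'$ is large enough.

Evaluate $Q$ with tolerance $\eps'$ on the product grid of $(4n)^d$ Chebyshev nodes. Fit a polynomial $\tilde P$, of degree below $2n$ in each variable, by minimizing the largest residual. On the grid $|\tilde P-P|\le4\eps'$, so $\|\tilde P-Q\|_\infty\le(1+2^{d/2+2})\eps'\le\eps/2$. This gives $N^*\le(4n)^d$.

For the wells, add a small generic linear function to $P$. By Sard's theorem, the restriction of $P$ to each open face of $\Dc$ then has only non-degenerate critical points. Since $\|Q-P\|_\infty<\eps/2$, the minimum of $P$ over the closure of a well is attained inside the well. That point is critical on its face, where vertices count as critical. B\'ezout's theorem gives
\[
W^*\le\sum_{i=0}^d\binom di2^{d-i}(2nd-1)^i=(2nd+1)^d.\qedhere
\]
\end{proof}

The observation that only a few parameters are influential also follows, in the mean square sense.

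\begin{cor}\label{cor:sparse}
Let $p$ be uniform on $\Dc$. For every $Q\in\Qc(d,F)$ there is a set $S$ of at most $(e^F/\eps)^C$ parameters with $\|Q-\E(Q\mid p_S)\|_2\le\eps$. The same holds for every response of free energy at most $F$.
\end{cor}

\begin{proof}
Only the bound $4e^F$ in \eqref{eq:Q} is used. By \eqref{eq:approx} with $2f$ in place of $f$, a polynomial $P$ of degree $m\le Cr$ is within $\eps/4$ of $Q$ on $2\Dc$. In particular $|P|\le5$ there. Bernstein's inequality along lines with directions in $\{\pm1\}^d$ gives $\sum_j|\partial_jP|\le5m/f$ on $\Dc$.

Polynomials of degree at most $m$ satisfy $\|\cdot\|_2\le C^m\|\cdot\|_1$ for the uniform distribution on any convex body \citep{carbery}. Hence $\sum_j\|\partial_jP\|_2\le e^{Cr}$. If $S$ indexes the largest terms of this sum, the Poincar\'e inequality gives
\[
\|P-\E(P\mid p_S)\|_2^2\le f^2\sum_{j\notin S}\|\partial_jP\|_2^2\le f^2e^{2Cr}/|S| .
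\]
It remains to choose $|S|$ so that this is at most $\eps^2/4$, or to take all the parameters if there are fewer.
\end{proof}

\section{Benchmarking}\label{sec:benchmark}

The benchmarks here are mathematical. They are random test problems on which every method provably needs many evaluations. We assume throughout that $\eps$ is sufficiently small.

\subsection{Setup for benchmarking}\label{subsec:setup}

Let $\Yc(G)$ be the closure in $C(\Dc)$ of the responses of experiments with unchanging equilibrium and free energy at most $G$. Its members are bounded by $1$ in absolute value.

\begin{lem}\label{lem:closure}
\begin{enumerate}[(a)]
\item $\Yc(G)$ is convex and symmetric, and contains the constants in $[-1,1]$.
\item Let $\Theta$ be affine in each of its $m$ variables, with $|\Theta|\le1$ on $[-1,1]^m$. If $Y_1,\dots,Y_m\in\Yc(G)$, then $\Theta(Y_1,\dots,Y_m)\in\Yc(mG)$.
\item With $\lambda=\eps^{1/4}/4$, we have $\lambda\,\Yc(r/2)\subset\Yc(F)$.
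\end{enumerate}
\end{lem}

\begin{proof}
It suffices to treat actual responses.

(a) Changing $h$ gives the symmetry and the constants. For a convex combination, take the disjoint union of the species, weight both $c(0)$ and $c^*$, and run the experiments one after another. The sum $\sum_Ac_A(0)^2/c_A^*$ is averaged with the same weights.

(b) Take the product of the species sets, with product initial composition and product equilibrium. Let the experiments act successively on their own coordinates. The free energies add and the coordinates stay independent. Measure $\Theta(h_1,\dots,h_m)$.

(c) Replace $c(0)$ by $(1-2\lambda)c^*+2\lambda c(0)$. The exponential of the new free energy is at most $1+4\lambda^2e^{r/2}=1+e^{F/2}/4\le e^F$. The new response is $2\lambda Y$ plus a constant in $[-1,1]$. Average it with the opposite constant.
\end{proof}

Put $k_j=e^{p_j}$ and $x_j=e^{-k_j}$. Write the range of $x_j$ on $\Dc$ as $[\bar x-\beta,\bar x+\beta]$, and let $z_j=(x_j-\bar x)/\beta$. The map $p\mapsto z$ identifies $\Dc$ with $[-1,1]^d$. Below, $\xi$ is a standard normal vector, and
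\[
\varsigma=\beta^{-1}\sqrt{2d/r},\qquad c_0=\beta^2/4 .
\]

\begin{lem}\label{lem:test}
\begin{enumerate}[(a)]
\item For measurable $g:\R^d\to[-1,1]$, the function $z\mapsto\E g(z+\varsigma\xi)$ belongs to $\Yc(r/2)$.
\item Let $u,v$ be disjoint lists of $n$ of the variables $z_j$. Let $U$ be an $n\times n$ matrix of operator norm at most $1$. Then $c_0\,u^{\mathsf T}Uv/n\in\Yc(2)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $P^e_t$ be the Ornstein--Uhlenbeck semigroup acting on the coordinate along a unit vector $e$, on $L^2$ of the standard Gaussian measure. Let $\psi$ be a probability density for that measure with $\E\psi^2\le e^G$, and let $|h|\le1$. We claim that every function
\begin{equation}\label{eq:ou}
p\mapsto\E\bigl[h\,P^{e_s}_{k_{j_s}}\cdots P^{e_1}_{k_{j_1}}\psi\bigr]
\end{equation}
belongs to $\Yc(G)$.

Let $\Pi$ be the conditional expectation for a finite partition into cells of positive mass, and let $t>0$. Then $k_j(\Pi P^e_t\Pi-I)/t$ is a rate matrix on the cells. It satisfies \eqref{eq:db}, with the cell masses as equilibrium. Use such stages for unit time, with initial density $\Pi\psi$, and measure $\Pi h$. The free energy is at most $G$. Now refine the partition so that $\Pi\to I$ strongly, and then let $t\to0$. The stage operators are contractions, and they converge strongly to $P^e_{k_j}$, uniformly for $k_j$ in compact sets. Hence the responses converge uniformly to \eqref{eq:ou}.

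(a) Start from the normal law with mean $(\mu,\dots,\mu)$ and identity covariance, where $d\mu^2=r/2$. Then $\E\psi^2=e^{r/2}$. Relax coordinate $j$ for time $k_j$. The final law is that of $\mu x+\xi$, an affine image of the law of $z+\varsigma\xi$.

(b) Since $\|U\|\le1$, there are two orthonormal systems $(e_i)$ and $(e'_j)$ in $\R^{2n}$ with $\ip{e_i}{e'_j}=U_{ij}$. Put $a=n^{-1/2}\sum e_i$ and $a'=n^{-1/2}\sum e_j'$. Relax along the $e_i$ with the parameters of $u$, and then along the $e'_j$ with those of $v$. Take
\[
h=\operatorname{sign}\ip{a'}{\xi},\qquad \psi_\pm=\sqrt{2\pi}\max(\pm\ip a\xi,0),\qquad \E\psi_\pm^2=\pi<e^2 .
\]
On linear functions, $P_t^e$ multiplies the component along $e$ by $e^{-t}$, and $\psi_+-\psi_-$ is linear. Half the difference of the two functions \eqref{eq:ou} is therefore $x^{\mathsf T}Ux'/n$, where $x=\bar x\mathbf 1+\beta u$ and $x'=\bar x\mathbf1+\beta v$. Omitting a group of stages replaces $x$ or $x'$ by $\mathbf 1$. Thus $\beta^2u^{\mathsf T}Uv/n$ is a combination of four members of $\Yc(2)$, with coefficients of absolute value at most $1$.
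\end{proof}

The next lemma turns hard responses into hard error functions.

\begin{lem}\label{lem:reduce}
Let $Y$ be a random continuous function on $\Dc$, and let $L\ge\eps^{1/8}$. Suppose that every procedure which returns $\hat p$ after $N$ exact values of $Y$ satisfies
\[
\Pb\bigl(Y\in\Yc(r/2),\ \max Y>2L,\ Y(\hat p)\le L\bigr)>\tfrac13 .
\]
Then $N^*(d,F,\eps)>N$, already for one exactly fittable measurement.
\end{lem}

\begin{proof}
Run a given method with the answers $\tilde Q=\lambda^2(Y-2L)^2$. For some realization of $Y$, the displayed event has probability above $1/3$ over the choices of the method. For this realization, $\min Y<2L<\max Y$.

By Lemma~\ref{lem:closure}(c), there are responses $Y'$ of free energy at most $F$ arbitrarily close to $\lambda Y$. Put $Q=(Y'-2\lambda L)^2$. If $Y'$ is close enough, then $|\tilde Q-Q|\le\delta$ and $\min Q=0$. Moreover, $Y(\hat p)\le L$ implies $Q(\hat p)\ge\lambda^2L^2/2\ge\eps^{3/4}/32>\eps$.
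\end{proof}

A response is analytic, so accurate values far from a narrow peak can reveal its position. We therefore cover the peak with a random mask. Case (a) below is a familiar argument from adaptive sensing \citep{arias}. Case (b) allows a mask of low rank, which we need when $d$ is large.

\begin{lem}\label{lem:hide}
There is an absolute constant $c_*\in(0,1)$ with the following property. Fix $M$ functions on $\Dc$, and identify a vector in $\R^M$ with the corresponding linear combination. Let $\Psi$ be a random vector with $\E\ip\Psi w^2\le\alpha^2$ for all unit vectors $w$. Let $1\le N\le M$ and $N\alpha^2\le c_*\tau^2$. Let $Z$ be independent of $\Psi$ and of one of the following forms:
\begin{enumerate}[(a)]
\item $Z$ is centered normal with covariance $\tau^2I$;
\item $Z=\tau K^{-1/2}\sum_{i=1}^Kg_iT_i$, where all the variables are independent, the $g_i$ are standard normal, $\E T_iT_i^{\mathsf T}=I$, $\E\ip{T_i}w^4\le\kappa$ for unit $w$, and $N^4\kappa\le c_*K$.
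\end{enumerate}
If $\hat p$ is returned after $N$ exact values of $\Psi+Z$, then $(\Psi,\hat p)$ is within $1/10$ in total variation of a pair $(\Psi,\hat p_0)$ with independent components.
\end{lem}

\begin{proof}
Scale to $\tau=1$ and fix the internal randomness of the procedure. An evaluation is a linear functional. By Gram--Schmidt orthogonalization, with redundant functionals replaced by new ones, we may assume that the answers are $y_t=\ip{w_t}{\Psi+Z}$. Here $w_1,\dots,w_N$ are orthonormal, and $w_t$ is a function of $y_1,\dots,y_{t-1}$. Let $W=W(y)$ be the matrix with these columns.

Given $\Psi$ and the $T_i$, the vector $\Psi+Z$ is normal. Denote its covariance by $\Sigma_0$, and put
\[
\mu=W^{\mathsf T}\Psi,\qquad \Gamma=W^{\mathsf T}\Sigma_0W,\qquad \Delta=\|\Gamma-I\| .
\]
Multiply the successive conditional densities of the answers. This shows that, where $\Gamma$ is invertible, the density of $y$ is the $\mathcal N(\mu,\Gamma)$ density evaluated at $y$. For $\Delta\le\frac12$, its ratio $D$ to the standard normal density satisfies
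\[
\ln D\ge\ip y\mu-\tfrac12|\mu|^2-\Delta\bigl(N/2+|y-\mu|^2\bigr).
\]

Consider the reference law under which $y$ is standard normal and independent of $\Psi$ and the $T_i$. Under this law $\E|y|^2=N$, and conditioning on $y$ gives
\[
\E\ip y\mu^2\le N\alpha^2\le c_*,\qquad \E|\mu|^2\le c_*,\qquad \E(N\Delta)^2\le c_* .
\]
For the last bound, $\Delta=0$ in case (a), while in case (b) each entry of $\Gamma-I$ has second moment at most $\kappa/K$. For small $c_*$, Markov's inequality gives $D\ge0.95$ with reference probability at least $0.95$. The two laws are therefore within $1/10$ of each other. Under the reference law the output is independent of $\Psi$. Finally, average over the internal randomness.
\end{proof}

\subsection{Benchmark results}\label{subsec:benchmark}

The first test problem has one peak, placed at one of many separated positions.

\begin{lem}\label{lem:bumps}
Let $\phi_1,\dots,\phi_M\ge0$ be continuous, with $\sum_s\phi_s\le1$ and $\max\phi_s\ge H$ for every $s$. Suppose that $a_0\sum_sa_s\phi_s\in\Yc(r/2)$ whenever $|a_1|,\dots,|a_M|\le1$. If $HM\ge20$ and $a_0H/5\ge\eps^{1/8}$, then $N^*\ge cH^2M/\ln M$, with an absolute constant $c$.
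\end{lem}

\begin{proof}
Take $\Psi=\phi_s/2$ with $s$ uniform, so that $\alpha^2=1/(4M)$. Take $Z$ as in Lemma~\ref{lem:hide}(a), with $\tau=H/(40\sqrt{\ln M})$. That lemma applies for $N\le cH^2M/\ln M$.

With probability at least $1-2/M$, all coefficients of $Z$ are at most $H/20$ in absolute value, and then $|Z|\le H/20$ on $\Dc$. In this case $Y=a_0(\Psi+Z)$ belongs to $\Yc(r/2)$, and $\max Y>2L$ for $L=a_0H/5$.

Since $\E\phi_s(\hat p_0)\le1/M$, we have $\Pb(\phi_s(\hat p)>H/5)\le1/10+5/(HM)$. Outside the two exceptional events, $Y(\hat p)\le L$. Lemma~\ref{lem:reduce} concludes the proof.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:fixed}, lower bounds)]
Here constants may depend on $d$. Let $n=\lfloor cR\rfloor$, with $c$ so small that $20d\,n^2\varsigma^2\le\ell/10$.

By Lemma~\ref{lem:test}(a), the set $\Yc(r/2)$ contains
\[
Y=\frac{a}{d}\sum_j\cos(2\pi nz_j),\qquad a=e^{-2\pi^2n^2\varsigma^2}\ge\eps^{1/10}.
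\]
Divide $[-1,1]^d$ into $(2n)^d$ cubes of side $1/n$. On the boundary of each cube, $(1+\lambda Y)^2$ exceeds its value at the center by at least $2\lambda a/d>2\eps$. Approximating $\lambda Y$ by a response of free energy at most $F$ gives $W^*\ge(2n)^d$.

Next fix a Schwartz function $\chi\ge0$ on $\R$ with $\chi(0)>0$ and $\sum_{s\in\mathbb Z}\chi(\cdot-s)\le1$, whose Fourier transform is supported in $[-1,1]$. Put
\[
\phi_s(z)=\prod_j\chi(nz_j-s_j),\qquad s\in\{1,\dots,n\}^d .
\]
Let $\tilde\chi$ have Fourier transform $\hat\chi(\omega)e^{n^2\varsigma^2\omega^2/2}$. Then $\E\tilde\chi(t+n\varsigma\xi_1)=\chi(t)$. Two integrations by parts give $|\tilde\chi(t)|\le Ce^{n^2\varsigma^2}/(1+t^2)$. By Lemma~\ref{lem:test}(a), the hypotheses of Lemma~\ref{lem:bumps} hold with
\[
M=n^d,\qquad H=\chi(0)^d,\qquad a_0=(Ce^{n^2\varsigma^2})^{-d}\ge C^{-d}\eps^{1/10}.\qedhere
\]
\end{proof}

When $d$ is large compared with $r$, the smoothing in Lemma~\ref{lem:test}(a) is too strong to leave separated peaks. The second test problem uses the bilinear forms of part (b) instead. They are of the kind used in the Forrelation problem of \citet{aaronson}. A sign matrix of rank one has norm $n$, whereas a typical sign matrix has norm of order $\sqrt n$. At the same free energy, the mask can therefore have much larger coefficients than the peak.

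\begin{proof}[Proof (Theorem~\ref{thm:main}, lower bound)]
Comparison with an integral gives
\begin{equation}\label{eq:binom}
\ln\binom{d+r}{d}\le d\ln(1+r/d)+r\ln(1+d/r).
\end{equation}
Let $c_2>0$ be a sufficiently small constant.

\emph{Case 1: $d\le c_2r$.} Take a maximal $8\varsigma\sqrt d$-separated subset of $[-1,1]^d$. A ball of radius $t\sqrt d$ has volume at most $(5t)^d$, so the subset has $M\ge(20\varsigma)^{-d}\ge(r/d)^{d/4}$ points. For each of its points $s$, put
\[
\phi_s(z)=\Pb\bigl(|z+\varsigma\xi-s|<4\varsigma\sqrt d\bigr).
\]
The balls involved are disjoint, and $\phi_s(s)\ge15/16$. Lemmas~\ref{lem:test}(a) and~\ref{lem:bumps}, with $a_0=1$, give $N^*\ge cM/\ln M\ge(r/d)^{d/8}$. By \eqref{eq:binom}, this is the claim.

\emph{Case 2: $d>c_2r$.} Put $m=\lfloor c_3r\rfloor$ and $n=\lfloor d/(2m)\rfloor$. For any constant $n_0$, a small enough $c_3$ ensures $2m\le r/2$ and $n\ge\max(n_0,d/r)$. We take $n_0$ large, and then $\eps_0$ so small that $m$ is large. Select $2m$ disjoint lists $u_t,v_t$ $(1\le t\le m)$ of $n$ variables $z_j$ each. As the functions in Lemma~\ref{lem:hide}, use all products of $m$ factors in which factor $t$ is either $1$ or one of the monomials $n^{-3/2}u_{t,i}v_{t,j}$. Their number is $M=(1+n^2)^m$.

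\emph{The peak.} Let $\mathcal A=\{\zeta\in\{\pm1\}^m:\sum_t\zeta_t\ge c_0m/2\}$. By Hoeffding's inequality, $\mathcal A$ has probability at most $e^{-c_0^2m/8}$ for uniform signs. For independent signs of mean $c_0$, it has probability at least $7/8$.

Choose a constant $\rho>0$ so that at most $e^{c_0^2m/16}$ subsets of $\{1,\dots,m\}$ have size below $\rho m$. Every Fourier--Walsh coefficient of $\mathbf 1_{\mathcal A}$ is at most $e^{-c_0^2m/8}$ in absolute value. The terms of degree below $\rho m$ thus contribute at most $1/8$ in absolute value. Delete them, divide by $2$, and call the resulting multi-affine polynomial $\Theta$. Then $|\Theta|\le1$ on $[-1,1]^m$ and $\Theta(c_0,\dots,c_0)\ge3/8$. All monomials of $\Theta$ have degree at least $\rho m$.

For independent uniform $s_t,s'_t\in\{\pm1\}^n$, put
\[
\Psi=\tfrac12\Theta(B_1,\dots,B_m),\qquad B_t=c_0\ip{s_t}{u_t}\ip{s'_t}{v_t}/n^2 .
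\]
By Lemmas~\ref{lem:test}(b) and~\ref{lem:closure}(b), $\Psi\in\frac12\Yc(2m)$. At $u_t=s_t$, $v_t=s_t'$ we have $\Psi\ge3/16$. The coefficients of $\Psi$ in the chosen system are distinct monomials in the random signs, multiplied by numbers of absolute value at most $n^{-\rho m/2}$. We may therefore take $\alpha^2=n^{-\rho m}$. At a fixed point $p$, the $B_t$ are independent and centered, with $\E B_t^2\le n^{-2}$. Parseval's identity for $\Theta$ gives
\begin{equation}\label{eq:small}
\E\Psi(p)^2\le n^{-2\rho m}.
\end{equation}

\emph{The mask.} For an absolute constant $C_1$, a uniform $n\times n$ sign matrix has norm at most $C_1\sqrt n$ with probability at least $1/2$ \citep[Section~4.4]{vershynin}. Let $\Sigma_t$ be independent sign matrices conditioned on this event, and let $\sigma_t$ be further independent signs. Put
\[
T=\prod_{t=1}^m\bigl(\sigma_t+n^{-3/2}u_t^{\mathsf T}\Sigma_tv_t\bigr).
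\]
The same two lemmas show that $c_1^mT\in\Yc(2m)$, where $c_1=(1+C_1/c_0)^{-1}$.

The law of $\Sigma_t$ is invariant under sign changes of rows and columns. Hence the vector $(\sigma_t,\Sigma_t)$ has identity second moment matrix. Its fourth moments in unit directions are at most $3$ before conditioning, and at most $6$ after it. Such bounds multiply under independent tensor products. Indeed, let $X,X'$ have constants $\kappa,\kappa'$, and let the matrix $W$ have rows $W_i$. Minkowski's inequality gives
\[
\E(X^{\mathsf T}WX')^4\le\kappa\,\E\Bigl(\sum_i\ip{W_i}{X'}^2\Bigr)^2\le\kappa\kappa'\Bigl(\sum_i|W_i|^2\Bigr)^2 .
\]
Thus $\E TT^{\mathsf T}=I$, and $T$ has $\kappa=6^m$.

\emph{Conclusion.} With independent copies $T_i$ of $T$, set
\[
N=\lfloor n^{\rho m/10}\rfloor,\qquad K=\lceil6^mN^4/c_*\rceil,\qquad Z=\frac{c_1^m}{64K}\sum_{i=1}^Kg_iT_i .
\]
Here $\tau=c_1^m/(64\sqrt K)$. For large $n_0$,
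\[
N\alpha^2/\tau^2\le C^mN^5n^{-\rho m}\le(Cn^{-\rho/2})^m\le c_*,
\]
so Lemma~\ref{lem:hide}(b) applies. Together with \eqref{eq:small}, it gives $\Pb(\Psi(\hat p)>1/32)\le1/5$.

With probability at least $1-1/K$ we have $\sum_i|g_i|\le2K$, and then $Z\in\frac1{32}\Yc(2m)$. In this case $Y=\Psi+Z$ belongs to $\Yc(r/2)$ and $\max Y\ge5/32$. Outside the two exceptional events, $Y(\hat p)\le1/16$. Lemma~\ref{lem:reduce}, with $L=1/16$, yields $N^*\ge n^{\rho m/10}$. Finally, \eqref{eq:binom} gives $\ln\binom{d+r}{d}\le r+r\ln(1+d/r)\le Cm\ln n$.
\end{proof}

The last test problem shows that the upper bounds do not extend to deterministic nonlinear kinetics.

\begin{prop}\label{prop:bimol}
Allow also detailed balanced catalytic steps $X+A\rightleftharpoons X'+A$ with deterministic mass-action kinetics, and apply \eqref{eq:free} to the mole fractions. Then, for every continuous $g:\Dc\to[-1,1]$, the function $e^{-1-g}$ is a uniform limit of responses of free energy at most $1$. Consequently, no finite number of evaluations suffices, even for $d=1$.
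\end{prop}

\begin{proof}
Lemma~\ref{lem:test}(a), with $r\to\infty$, shows that $g$ is approximated by a first-order response $Y$ of some free energy $G$. Take that mechanism in total amount $\eta$. Add $X$ in amount $1-\eta$, with $c^*_X=c^*_{X'}=(1-\eta)/2$. The exponential of the free energy is at most $2+\eta e^G$, which is below $e$ for small $\eta$.

Append a stage of unit length that contains only the steps $X+A\rightleftharpoons X'+A$, with both coefficients equal to $(1+h_A)/(2\eta)$. During this stage $c_X-c_{X'}$ decays at rate $1+Y$. Its final value is $(1-\eta)e^{-1-Y}$, which proves the first claim.

For the second claim, take the measured value $0$. Let $g=-1$ outside one of $M$ disjoint balls, chosen uniformly, and let $g$ reach $1$ inside it. Answer with $\tilde Q=e^{-2-2g}$. With $N$ evaluations and one output, a method hits that ball with probability at most $(N+1)/M$, and $M$ is arbitrary.
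\end{proof}

\section{Summary and outlook}\label{sec:summary}

For detailed balanced first-order kinetics, one physical quantity controls the worst-case cost of a global fit. At fixed free energy and accuracy, polynomially many evaluations in $d$ suffice, however large or stiff the mechanism is. The degree of the polynomial has order $F+\ln(1/\eps)$. Iteration and randomization, as used by MAC, can change that degree by a constant factor at most. For fixed $d$, the same quantity gives the exact order of the largest number of deep local minima.

The results have limits. Only evaluations are counted, and minimizing the response surface may take exponential time. The constants make the algorithm a tool of proof rather than a practical code. The hard mechanisms are large and artificial, and one parameter controls many of their steps. Macroscopic combustion models are not covered, and Proposition~\ref{prop:bimol} shows that detailed balance with bounded free energy per molecule is not enough for deterministic nonlinear kinetics.

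Two questions remain open. One is the exact exponent in Theorem~\ref{thm:main} as a function of the uncertainty range $f$. The other is which structural conditions restore a finite bound for deterministic nonlinear mechanisms.

\begin{thebibliography}{99}

\bibitem[Aaronson and Ambainis(2018)]{aaronson}
Aaronson, S. and Ambainis, A. (2018). Forrelation: a problem that optimally separates quantum from classical computing. \emph{SIAM J. Comput.}, 47:982--1038.

\bibitem[Arias-Castro et~al.(2013)]{arias}
Arias-Castro, E., Cand\`es, E.~J., and Davenport, M.~A. (2013). On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory}, 59:472--481.

\bibitem[Carbery and Wright(2001)]{carbery}
Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8:233--248.

\bibitem[Carbonaro and Dragi\v{c}evi\'c(2020)]{carbonaro}
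Carbonaro, A. and Dragi\v{c}evi\'c, O. (2020). Convexity of power functions and bilinear embedding for divergence-form operators with complex coefficients. \emph{J. Eur. Math. Soc.}, 22:3175--3221.

\bibitem[Cheney(1966)]{cheney}
Cheney, E.~W. (1966). \emph{Introduction to Approximation Theory}. McGraw-Hill.

\bibitem[Cohen and DeVore(2015)]{cohen}
Cohen, A. and DeVore, R. (2015). Approximation of high-dimensional parametric PDEs. \emph{Acta Numerica}, 24:1--159.

\bibitem[DeVore and Lorentz(1993)]{devore}
DeVore, R.~A. and Lorentz, G.~G. (1993). \emph{Constructive Approximation}. Springer.

\bibitem[Ehlich and Zeller(1964)]{ehlich}
Ehlich, H. and Zeller, K. (1964). Schwankung von Polynomen zwischen Gitterpunkten. \emph{Math. Z.}, 86:41--44.

\bibitem[Frenklach et~al.(1992)]{frenklach}
Frenklach, M., Wang, H., and Rabinowitz, M.~J. (1992). Optimization and analysis of large chemical kinetic mechanisms using the solution mapping method: combustion of methane. \emph{Prog. Energy Combust. Sci.}, 18:47--73.

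\bibitem[Goitom et~al.(2022)]{goitom}
Goitom, S.~K. et~al. (2022). Efficient numerical methods for the optimisation of large kinetic reaction mechanisms. \emph{Combust. Theory Model.}, 26:1071--1097.

\bibitem[Kerger(2026)]{kerger}
Kerger, P. (2026). Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335.

\bibitem[Liskevich and Perelmuter(1995)]{liskevich}
Liskevich, V.~A. and Perelmuter, M.~A. (1995). Analyticity of submarkovian semigroups. \emph{Proc. Amer. Math. Soc.}, 123:1097--1104.

\bibitem[Milinanni et~al.(2026)]{milinanni}
Milinanni, F., Kramer-Miehe, A., Glaubitz, J., and Eriksson, O. (2026). Enforcing thermodynamic consistency in parameter optimization and Bayesian inference of biochemical reaction networks. arXiv:2610.17155.

\bibitem[Nagy et~al.(2023)]{nagy}
Nagy, A.~L., Kidane, G.~S., Tur\'anyi, T., and T\'oth, J. (2023). MAC, a novel stochastic optimization method. arXiv:2304.12248.

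\bibitem[Novak(1988)]{novak}
Novak, E. (1988). \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349. Springer.

\bibitem[Owen et~al.(2020)]{owen}
Owen, J.~A., Gingrich, T.~R., and Horowitz, J.~M. (2020). Universal thermodynamic bounds on nonequilibrium response with biochemical applications. \emph{Phys. Rev. X}, 10:011066.

\bibitem[Ptaszy\'nski et~al.(2024)]{ptaszynski}
Ptaszy\'nski, K., Aslyamov, T., and Esposito, M. (2024). Dissipation bounds precision of current response to kinetic perturbations. \emph{Phys. Rev. Lett.}, 133:227101.

\bibitem[Rabitz and Ali\c{s}(1999)]{rabitz}
Rabitz, H. and Ali\c{s}, \"O.~F. (1999). General foundations of high-dimensional model representations. \emph{J. Math. Chem.}, 25:197--233.

\bibitem[Safey El Din et~al.(2025)]{safey}
Safey El Din, M., Scholten, G., and Tr\'elat, E. (2025). Probabilistic algorithm for computing all local minimizers of Morse functions on a compact domain. arXiv:2507.13071.

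\bibitem[Vershynin(2018)]{vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Vyb\'iral(2014)]{vybiral}
Vyb\'iral, J. (2014). Weak and quasi-polynomial tractability of approximation of infinitely differentiable functions. \emph{J. Complexity}, 30:48--55.

\bibitem[Whittle(1986)]{whittle}
Whittle, P. (1986). \emph{Systems in Stochastic Equilibrium}. Wiley.

\end{thebibliography}
\end{document}
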